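\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}

\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\Dt}{\widetilde{\mathcal D}}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\renewcommand{\H}{\mathbf H}
\newcommand{\N}{\mathbf N}
\newcommand{\V}{\mathbf V}
\newcommand{\F}{\mathbf F}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bL}{\mathbf L}
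\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\Id}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Archetype recovery from partial observations:\\
a short proof and a corrected statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sliding Mask Method of De Castro and Mencarelli forecasts time series by
factoring a noisy matrix with one hidden block. Their main theorem bounds the
error on the archetypes by a multiple of the noise. We give a short,
self-contained proof of this bound, based on inverting one $K\times K$ matrix.
The theorem cannot be proved word for word: we show that it is false as
printed for each of its two estimators, mAMF and mNMF. Under the original
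assumptions, we prove the bound for the constrained programs that the original
argument analyses, and for mAMF on separable data. We prove it for mAMF in
general, for all positive penalties in the original range, once the uniqueness
assumption is stated without the mask. For mNMF, we determine exactly which
unique factorizations satisfy it.
\end{abstract}

\section{Introduction}

This article studies the recovery of $K$ archetypes from noisy convex
combinations of them, when a block of the data is hidden. In \cite{DM}, the rows
of an $n\times p$ matrix are windows cut from $N$ time series, and the hidden
block holds the next $F$ values of each series. We call a matrix
\emph{stochastic} if it is nonnegative and its rows sum to one. We write
$\|\cdot\|$ for the Frobenius norm and $\conv(\Y)$ for the convex hull of the
rows of $\Y$. The following objects are those of \cite{DM}.

\begin{definition}[Mask and observation]
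The mask $\T$ sets the bottom right $N\times F$ block of an $n\times p$ matrix
to zero. One observes
\[
\X=\T(\X_0)+\F,\qquad \X_0=\W_0\H_0,
\]
where $\W_0\in\R^{n\times K}$ is stochastic, the rows of
$\H_0\in\R_+^{K\times p}$ are the archetypes, and $\F=\T(\F)$ is the noise.
\end{definition}

\begin{definition}[Divergences]
With $\V$ ranging over stochastic matrices, put
\[
\D(\H,\Y)=\min_{\V}\|\H-\V\Y\|^2,\qquad
\Dt(\H,\Y)=\inf_{\T(\N)=\T(\Y)}\D(\H,\N),\qquad
C_0=\D(\H_0,\X_0).
\]
The data are \emph{separable} if $C_0=0$, that is, if
$\conv(\X_0)=\conv(\H_0)$.
\end{definition}

\begin{definition}[Estimators]
Let $\W,\V$ be stochastic, $\H\in\R^{K\times p}$ and $\T(\N)=\X$. The two
estimators are the global minimizers of
\begin{align}
&\|\N-\W\H\|^2+\lambda\|\H-\V\N\|^2, &&\lambda>0,\tag{mAMF}\label{amf}\\
&\|\N-\W\H\|^2\quad\text{subject to }\H\ge0, &&\lambda=0.\tag{mNMF}\label{nmf}
\end{align}
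We call $(\W,\H)$ a \emph{$\delta$-fit} if $\W$ is stochastic and
$\|\X-\T(\W\H)\|\le\delta$. The proof in \cite{DM} works with the two
constrained programs
\begin{equation}
\text{minimize }\Dt(\H,\X)\text{ over the $\delta$-fits, with or without the
constraint }\H\ge0.\tag{$\mathrm C_\delta$}\label{con}
\end{equation}
\end{definition}

\subsection{Statistical guarantees for the masked factorization}

The main theorem of \cite{DM} (Theorem~17, ``Archetypes estimation'') makes the
following claim. Under the assumptions \eqref{A2} and \eqref{A3} recalled in
Section~\ref{sec:main}, there are $\Delta,c_\Lambda,c>0$ such that every
solution of \eqref{amf} or \eqref{nmf} satisfies
\begin{equation}\label{claim}
\sum_{\ell\le K}\min_{k\le K}\|\H_0^{(\ell)}-\H^{(k)}\|^2\le c\|\F\|^2
\qquad\text{whenever }\|\F\|\le\Delta\text{ and }
\lambda C_0\le c_\Lambda\|\F\|^2 .
\end{equation}
Here $\H^{(k)}$ is the $k$th row of $\H$. Step~1 of the proof in \cite{DM} shows
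that these solutions are \emph{feasible} for \eqref{con}. The later steps need
them to be \emph{optimal} for \eqref{con}. This gap cannot be closed, because
the claim is false in that generality.

\paragraph{Contributions}
\begin{itemize}
\item A short proof of the robustness bound (Theorem~\ref{thm:main}). It covers
the programs \eqref{con} under the original assumptions. Under the same
assumptions it gives \eqref{claim} with one correction term, which is also a
lower bound for the error. For \eqref{amf}, it removes this term when the data
are separable, and more generally when \eqref{A3} is replaced by its unmasked
version.
\item Counterexamples to \eqref{claim} for \eqref{nmf}, and for \eqref{amf} on
non-separable data (Proposition~\ref{prop:false}).
\item A necessary and sufficient condition for \eqref{nmf} to satisfy
\eqref{claim} when the nonnegative factorization of $\X_0$ is unique
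(Proposition~\ref{prop:nmf}).
\end{itemize}
The entire proof of Theorem~\ref{thm:main} is Appendix~\ref{app:main} together
with the two lemmas of Appendix~\ref{app:lemmas}. It quotes no outside result.

\subsection{Notation}

We measure the error in two ways:
\[
\rho(\H)=\min_{\mathbf\Pi}\|\H-\mathbf\Pi\H_0\|,\qquad
d(\H)=\D(\H,\H_0)^{1/2}+\D(\H_0,\H)^{1/2},
\]
where $\mathbf\Pi$ ranges over permutation matrices. The sum in \eqref{claim} is
at most $\rho(\H)^2$. If the rows of $\H_0$ are distinct, the two are equal once
the sum is small.

The letter $C$ denotes positive constants that depend only on $(\W_0,\H_0)$, the
mask and the parameter $\alpha$ below. They never depend on $\F$, $\lambda$ or
the estimator. A term $O(s)$ has norm at most $Cs$, and ``small'' means at most
$1/C$. Stochastic matrices are $O(1)$.

The functions $\D^{1/2}$ and $\Dt^{1/2}$ do not depend on the order of the rows
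of $\H$. Since $\|\V\|\le\sqrt K$, the triangle inequality gives
\begin{equation}\label{lip}
|\D(\H,\Y)^{1/2}-\D(\H',\Y')^{1/2}|\le\|\H-\H'\|+\sqrt K\,\|\Y-\Y'\|.
\end{equation}
The same holds for $\Dt$ with $\T(\Y-\Y')$ in place of $\Y-\Y'$, as one sees by
translating $\N$ by this matrix.

\subsection{Related Works}

\paragraph{Robustness of archetypal analysis}
The closest work is that of Javadi and Montanari \cite{JM}, who introduced
$\alpha$-uniqueness and proved robustness of a constrained estimator for fully
observed data. The proof in \cite{DM} adapts theirs to the mask. Behdin and
Mazumder \cite{BM} study a sparse variant. We keep two ideas from \cite{JM}. The
first is to dilate the estimated simplex until it contains the noiseless data,
and then apply uniqueness (their Lemma~B.6). The second is to compare two
simplices through stochastic matrices whose product is nearly the identity
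(their Lemma~B.3). The hexagon in our second counterexample is studied
numerically in \cite{JM}, without a mask.

\paragraph{What is simplified}
The route of \cite{JM,DM} has seven lemmas. They include an inequality for
pointed cones, several estimates of singular values and condition numbers, and a
Lagrangian duality bound on the angle between two affine hulls. We need none of
these. A single identity, \eqref{key} below, shows that the estimated simplex is
nondegenerate, aligns it with the true one, and controls the hidden block.
Unlike \cite{JM}, we do not make the constants explicit, and \eqref{claim} does
not ask for this.

\paragraph{Change of basis, completion and rigidity}
Relating two factorizations by a $K\times K$ matrix is standard in nonnegative
matrix factorization; see \cite{KK}, and \cite{BGS} for noisy minimum-volume
factorization. Recovering a block from full rows and columns is the principle of
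structured matrix completion \cite{CCZ}. Proposition~\ref{prop:nmf} combines a
compactness argument in the spirit of \cite{Lau} with a normalized form of the
infinitesimal rigidity of Krone and Kubjas \cite{KK}.

\section{Estimation guarantees}\label{sec:main}

\subsection{Training rows and past columns}

The first $n-N$ rows (the \emph{training rows}) and the first $p-F$ columns (the
\emph{past columns}) are fully observed. We denote these submatrices of $\Y$ by
$\Y_{\rm train}$ and $\Y_T$. The assumptions keep their labels from \cite{DM},
where the first one is phrased as positivity of two internal radii.

\begin{assumption}[Nondegeneracy]
\begin{equation}
\conv(\X_{0,\rm train})\text{ and }\conv(\X_{0,T})\text{ have dimension }K-1.
\tag{$\mathbb A_2$}\label{A2}
\end{equation}
\end{assumption}

We use \eqref{A2} only through two maps. First, the rows of $\W_{0,\rm train}$
affinely span the hyperplane $\{w:\sum_kw_k=1\}$, so this matrix has rank $K$.
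Padding a left inverse with zeros gives $\bL\in\R^{K\times n}$ with
\begin{equation}\label{L}
\bL\W_0=\Id,\qquad \bL\Y=\H_0+O(\|\T(\Y-\X_0)\|)\quad\text{for all }
\Y\in\R^{n\times p}.
\end{equation}
Second, the rows of $\H_{0,T}$ are affinely independent. Hence there is an
affine map $\beta$ from $\R^p$ to the same hyperplane that reads only the past
coordinates and sends $\H_0^{(k)}$ to the basis vector $e_k$. We apply $\beta$
to matrices row by row. Being affine, it satisfies
$\beta(\bU\H)=\bU\beta(\H)$ whenever $\bU\one=\one$. Thus $\beta(\X_0)=\W_0$,
and
\begin{equation}\label{beta}
\beta(\H_0)=\Id,\qquad \beta(\Y)=\W_0+O(\|\T(\Y-\X_0)\|)\quad\text{for all }
\Y\in\R^{n\times p}.
\end{equation}

\subsection{Robustness of the archetypes}

\begin{assumption}[Uniqueness, with or without the mask]
For some $\alpha>0$ and all $\H\in\R^{K\times p}$ with
$\conv(\X_0)\subseteq\conv(\H)$,
\begin{equation}
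\Dt(\H,\X_0)^{1/2}\ge\Dt(\H_0,\X_0)^{1/2}+\alpha\,d(\H).
\tag{$\mathbb A_3$}\label{A3}
\end{equation}
The unmasked version, which is the $\alpha$-uniqueness of \cite{JM}, asks
instead that
\begin{equation}
\D(\H,\X_0)^{1/2}\ge\D(\H_0,\X_0)^{1/2}+\alpha\,d(\H).
\tag{$\mathbb A_3'$}\label{A3p}
\end{equation}
\end{assumption}

Define the error level $\eta$ and the \emph{excess} of $\H$ by
\[
\eta=\|\F\|+\sqrt{\lambda C_0},\qquad
\xi(\H)=\big(\Dt(\H,\X)^{1/2}-\Dt(\H_0,\X)^{1/2}\big)_+ .
\]
In the range of \eqref{claim} one has $\eta\le(1+\sqrt{c_\Lambda})\|\F\|$.

\begin{theorem}[Recovery of the archetypes]\label{thm:main}
Assume \eqref{A2}. There are $\Delta,c>0$, depending only on $(\W_0,\H_0)$, the
mask and $\alpha$, with the following properties.
\begin{enumerate}
\item[(a)] Under \eqref{A3}, if $\|\F\|\le\delta\le\Delta$, every solution of
\eqref{con} satisfies $\rho(\H)\le c\,\delta$.
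\item[(b)] Under \eqref{A3}, if $\eta\le\Delta$, every solution of \eqref{amf}
or \eqref{nmf} satisfies
\[
\xi(\H)\le\rho(\H)\le c\,\big(\eta+\xi(\H)\big).
\]
\item[(c)] Under \eqref{A3p}, if $\lambda>0$ and $\eta\le\Delta$, then
\eqref{amf} has a solution, and every solution satisfies $\rho(\H)\le c\,\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the printed theorem]
Part (a) is the statement addressed by Steps 2 and 3 and the lemmas of
\cite{DM}. Part (b) has exactly the printed hypotheses. It shows that
\eqref{claim} holds if and only if the solutions have excess $O(\|\F\|)$. Part
(c) gives \eqref{claim} for \eqref{amf}, for any choice of $c_\Lambda$.

If $\Dt(\H_0,\X_0)=C_0$, then \eqref{A3} implies \eqref{A3p}, because
$\Dt\le\D$. In that case (c) is the printed theorem for \eqref{amf}, with no
change of hypothesis. This includes all separable data, for which $\eta=\|\F\|$
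and the bound is uniform over $\lambda>0$.

Either uniqueness assumption determines $(\W_0,\H_0)$ from $\X_0$ up to
relabeling. So, for a given mask, the constants depend only on $\X_0$, as in
\cite{DM}.
\end{remark}

\begin{corollary}[Forecasts and weights]\label{cor}
Assume only \eqref{A2}, and let $\eta$ be small. Every solution of \eqref{amf}
or \eqref{nmf} satisfies $\W\H=\X_0+O(\eta)$, hidden block included. After
relabeling the archetypes, $\W=\W_0+O(\eta+\rho(\H))$.
\end{corollary}

\subsection{Limitations of the printed statement}

\begin{proposition}[Counterexamples]\label{prop:false}
Each of the following occurs for some factorization that satisfies \eqref{A2}
and \eqref{A3}.
\begin{enumerate}
\item[(i)] For $\F=0$, \eqref{nmf} has a solution for which the sum in
\eqref{claim} equals $4$.
\item[(ii)] For all small $\F$ and all small $\lambda>0$, \eqref{amf} has
solutions, and the sum in \eqref{claim} exceeds $1/16$ for all of them.
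\end{enumerate}
\end{proposition}

The first failure is the familiar non-uniqueness of nonnegative factorizations:
nothing in \eqref{nmf} favors a small simplex. The second comes from the mask.
The first term of \eqref{amf} keeps $\N$ near $\X_0$, so the penalty is close to
$\D(\H,\X_0)$, whereas \eqref{A3} concerns $\Dt(\H,\X_0)$. For \eqref{nmf}, the
relevant condition involves the zeros of the factors.

\begin{proposition}[The estimator mNMF]\label{prop:nmf}
Assume \eqref{A2}, and that $(\W_0,\H_0)$ is the only nonnegative factorization
of $\X_0$ of inner dimension $K$, up to permutation and positive scaling. The
following are equivalent.
\begin{enumerate}
\item[(i)] For all small $\F$, every solution of \eqref{nmf} satisfies
$\rho(\H)=O(\|\F\|)$.
\item[(ii)] There is no nonzero $\bG\in\R^{K\times K}$ with $\bG\one=0$ such
that $\bG\H_0\ge0$ at the zero entries of $\H_0$ and $\W_0\bG\le0$ at the zero
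entries of $\W_0$.
\end{enumerate}
\end{proposition}

\section{Discussion and Conclusion}

The proof separates forecasting from identification. Forecasts need only
\eqref{A2}: any factorization that fits the observed entries is, up to the
noise, a change of basis of the true one. So the counterexamples do not affect
the forecasts of the Sliding Mask Method. A uniqueness assumption is needed to
identify the basis, and it has to match the estimator: \eqref{A3} for
\eqref{con}, \eqref{A3p} for \eqref{amf}, and uniqueness with rigidity for
\eqref{nmf}. All of these results concern global minimizers.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two lemmas, both proved in Appendix~\ref{app:lemmas}.
Lemma~\ref{lem:exchange} says that if two factorizations nearly agree on the
observed entries, then a small move of either simplex makes it contain the data
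of the other. Lemma~\ref{lem:vertex} says that $\rho\le Cd$.

\medskip\noindent\textbf{Step 1: a bound for every good fit.}
Let $\varphi=\Dt(\cdot,\X_0)^{1/2}$ under \eqref{A3}, and
$\varphi=\D(\cdot,\X_0)^{1/2}$ under \eqref{A3p}. Let $\W$ be stochastic with
$\|\T(\W\H-\X_0)\|\le\varepsilon$ small. Lemma~\ref{lem:exchange} gives $\H'$
with $\conv(\X_0)\subseteq\conv(\H')$ and
$\|\H-\H'\|\le C\varepsilon(1+\rho(\H))$. By Lemma~\ref{lem:vertex} and the
uniqueness assumption, $\rho(\H')\le C(\varphi(\H')-\varphi(\H_0))$. Both $\rho$
and $\varphi$ are $1$-Lipschitz, so
\[
\rho(\H)\le C\varepsilon\big(1+\rho(\H)\big)
+C\big(\varphi(\H)-\varphi(\H_0)\big)_+ .
\]
For small $\varepsilon$ we have $C\varepsilon\le1/2$, and therefore
\begin{equation}\label{stab}
\rho(\H)\le C\varepsilon+C\big(\varphi(\H)-\varphi(\H_0)\big)_+ .
\end{equation}

\medskip\noindent\textbf{Step 2: parts (a) and (b).}
For a $\delta$-fit with $\|\F\|\le\delta$ we may take $\varepsilon=2\delta$. By
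\eqref{lip}, $\varphi(\H)-\varphi(\H_0)\le\xi(\H)+2\sqrt K\|\F\|$ and
$\xi(\H)\le\rho(\H)$. Hence, for small $\delta$,
\begin{equation}\label{fit}
\xi(\H)\le\rho(\H)\le C\big(\delta+\xi(\H)\big).
\end{equation}
The pair $(\W_0,\H_0)$ is feasible for \eqref{con}, so every solution has
$\xi(\H)=0$. This proves (a).

For \eqref{nmf}, the point $(\W,\H,\N)=(\W_0,\H_0,\X_0+\F)$ has value
$\|\F\|^2$. For \eqref{amf}, let $\V_0$ attain $\D(\H_0,\X_0)$. The point
$(\W,\H,\V,\N)=(\W_0,\,\H_0+\V_0\F,\,\V_0,\,\X_0+\F)$ has value
\[
\|\F-\W_0\V_0\F\|^2+\lambda C_0=O(\eta^2).
\]
In both programs, every feasible point that does at least as well satisfies
\begin{equation}\label{res}
\|\X-\T(\W\H)\|\le\|\N-\W\H\|=O(\eta).
\end{equation}
So \eqref{fit} applies with $\delta=C\eta$, which proves (b).

\medskip\noindent\textbf{Step 3: part (c).}
On the sublevel set just considered, Lemma~\ref{lem:exchange} applies with
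$\varepsilon=C\eta$. With \eqref{res} it gives $\N=\X_0+O(\eta)$. Since
$\lambda>0$, the penalty then bounds $\H$. The sublevel set is therefore
compact, and a solution exists.

Let $(\W,\H,\V,\N)$ be any solution. Lemma~\ref{lem:exchange} gives
$\W\H=\W'\H_0'$ with $\W'$ stochastic and $\H_0'=\H_0+O(\eta)$. Replacing
$(\W,\H)$ by $(\W',\H_0')$ leaves the first term of \eqref{amf} unchanged.
Optimality thus forces $\D(\H,\N)\le\D(\H_0',\N)$, however small $\lambda$ is.
By \eqref{lip},
\begin{equation}\label{pen}
\D(\H,\X_0)^{1/2}\le\D(\H_0,\X_0)^{1/2}+C\eta .
\end{equation}
Inserting this in \eqref{stab} proves (c).\qed

\medskip
Note that \eqref{res}, \eqref{pen} and the existence of solutions use only
\eqref{A2}. For \eqref{amf} they do not use $\H_0\ge0$ either.

\subsection{Proof of Corollary~\ref{cor}}

By \eqref{res}, Lemma~\ref{lem:exchange} applies with $\varepsilon=C\eta$ and
gives the first claim. Relabel so that $\|\H-\H_0\|=\rho(\H)$. Then
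$\beta(\H)=\Id+O(\rho(\H))$, and $\W\beta(\H)=\W_0+O(\eta)$ gives the second
claim.\qed

\subsection{Proof of Proposition~\ref{prop:false}}

\paragraph{Part (i).}
Take $K=2$, $n=4$, $p=3$, $N=2$, $F=1$ and
\[
\W_0=\begin{pmatrix}\Id_2\\ \Id_2\end{pmatrix},\qquad
\H_0=\begin{pmatrix}2&1&1\\1&2&1\end{pmatrix}
=\begin{pmatrix}2/3&1/3\\1/3&2/3\end{pmatrix}\H_1,\qquad
\H_1=\begin{pmatrix}3&0&1\\0&3&1\end{pmatrix}.
\]
Clearly \eqref{A2} holds. If the segment $\conv(\H)$ contains $\conv(\X_0)$, the
last column of $\H$ is $\one$. Hence
$\Dt(\H,\X_0)\ge\D(\H_T,\H_{0,T})=\D(\H,\H_0)$, while
$\Dt(\H_0,\X_0)=\D(\H_0,\H)=0$. So \eqref{A3} holds with $\alpha=1$. For $\F=0$,
the matrix $\H_1\ge0$ fits the data exactly and thus solves \eqref{nmf}. The sum
in \eqref{claim} is $2+2$.

\paragraph{Part (ii).}
Take $K=3$, $n=12$, $p=4$, $N=6$, $F=1$, $\tau=1/20$ and
\[
\H_0=\begin{pmatrix}1&0&0&40\\0&1&0&0\\0&0&1&0\end{pmatrix}.
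\]
The training rows of $\W_0$ are the six vectors $(1-\tau)e_i+\tau e_j$ with
$i\ne j$, and the last six rows repeat them. Their convex hull is the hexagon
$\mathcal P=\{x:\sum_ix_i=1,\ 0\le x_i\le1-\tau\}$, so \eqref{A2} holds.

\medskip\noindent\textbf{Step 1: mAMF misses the first archetype.}
Let $\H_1=\bB_1\H_0$, where $\bB_1$ has rows
\[
\big(1-\tfrac\tau2,\tfrac\tau4,\tfrac\tau4\big),\qquad
\big(0,\tfrac{3-\tau}2,\tfrac{\tau-1}2\big),\qquad
\big(0,\tfrac{\tau-1}2,\tfrac{3-\tau}2\big).
\]
They are the vertices of the triangle
$\{x:\sum_ix_i=1,\ x_1\ge0,\ |x_2-x_3|\le2-\tau-2x_1\}$. This triangle contains
$\mathcal P$, on which $|x_2-x_3|\le1-x_1$ and $x_1\le1-\tau$. So
$\X_0=\W_1\H_1$ with $\W_1$ stochastic. Comparing the three vertices with the
points $(1-\tau,\frac\tau2,\frac\tau2)$, $(0,1-\tau,\tau)$ and $(0,\tau,1-\tau)$
of $\mathcal P$ gives
\[
\D(\H_1,\X_0)\le(20\tau)^2+\tfrac38\tau^2+(1+\tau)^2<3 .
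\]
Since \eqref{A2} is a property of $\X_0$, we may apply \eqref{pen} to the
factorization $\W_1\H_1$. For small $\F$ and small $\lambda>0$, solutions exist,
and their rows lie within $\sqrt3+C(\|\F\|+\sqrt\lambda)<7/4$ of $\conv(\X_0)$.
But $\H_0^{(1)}$ is at distance at least $2$ from $\conv(\X_0)$, on which the
last coordinate is at most $38$. So every estimated archetype is more than $1/4$
away from $\H_0^{(1)}$.

\medskip\noindent\textbf{Step 2: \eqref{A3} holds.}
For each $i$, complete the two masked rows with weights $(1-\tau)e_i+\tau e_j$
by the last entry of $\H_0^{(i)}$. Their average is at squared distance
$3\tau^2/2$ from $\H_0^{(i)}$. Hence $\Dt(\H_0,\X_0)^{1/2}\le3\tau/\sqrt2$.

Let $\conv(\X_0)\subseteq\conv(\H)$. The rows of $\H$ and of $\H_0$ then span
the same affine plane. So $\H=\bB\H_0$ with $\bB=\H_T$ invertible,
$\bB\one=\one$ and $\W_0\bB^{-1}\ge0$. Put $s=\D(\bB,\W_0)^{1/2}$. Dropping the
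last column shows $s\le\Dt(\H,\X_0)^{1/2}$. Also
$d(\H)\le2\|\H_0\|\,\|\bB-\Id\|$. It is thus enough to prove, for some order of
the rows of $\bB$, that
\begin{equation}\label{goal}
\|\bB-\Id\|\le C\big(s-3\tau/\sqrt2\big).
\end{equation}
If $s\ge3\tau$, this follows from $\|\bB-\Id\|\le s+\sqrt6\le21s$ and
$s-3\tau/\sqrt2\ge s/4$.

Suppose $s<3\tau$. All entries of $\bB$ then lie in $[-3\tau,1+2\tau]$. Each
column has an entry at least $1-\tau$, because $\mathcal P\subseteq\conv(\bB)$.
The other two entries in the row of such an entry are at most $4\tau$. So, after
reordering the rows, $\bB=\Id+\bE$ with all $|E_{ij}|\le4\tau$.

Write $\bB^{-1}=\Id+\bG$ and $g=\sum_{i,k}|G_{ik}|$. Then $\bG\one=0$ and
$\bE=-\bG-\bG\bE$, so $\|\bE\|\le2g$. For $\{i,j,k\}=\{1,2,3\}$, the condition
$\W_0\bB^{-1}\ge0$ gives $(1-\tau)G_{ik}+\tau G_{jk}\ge0$, and the same with
$i,j$ exchanged. Together these say
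$G_{ik}+G_{jk}\ge(1-2\tau)|G_{ik}-G_{jk}|$. Whether or not the two entries have
the same sign, it follows that
\[
G_{ik}+G_{jk}\ge(1-2\tau)\big(|G_{ik}|+|G_{jk}|\big).
\]
Since $\bG\one=0$, the off-diagonal entries of $\bG$ sum to $-\tr\bG$, and their
absolute values sum to at least $g/2$. Summing over $k$ therefore gives
$-\tr\bG\ge(\frac12-\tau)g$, and so
\[
\tr\bE=-\tr\bG-\tr(\bG\bE)\ge(\tfrac12-5\tau)g=g/4\ge\|\bE\|/8 .
\]
Finally, for $x\in\mathcal P$ the vector $\bB^{(i)}-x$ has sum zero and $i$th
entry at least $\tau+E_{ii}$. Its norm is thus at least
$\sqrt{3/2}\,(\tau+E_{ii})$. The Cauchy--Schwarz inequality gives
$s\ge(3\tau+\tr\bE)/\sqrt2$, and \eqref{goal} follows.\qed

\begin{remark}
In \cite{DM}, $\X_0$ is introduced as a best approximation of $\X$. Both
examples respect this extra requirement. In (i), $\F=0$. In (ii), take
$\F=t\,u\,(1,1,1,0)$, where the column $u\ne0$ is supported on the training rows
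and $u^\top\W_0=0$. This noise is orthogonal to the row and column spaces of the
centered training block of $\X_0$. By the Eckart--Young theorem, for small $t$
no affine plane fits the training rows of $\X$ with error below $\|\F\|$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:nmf}}

\paragraph{(i) implies (ii).}
Suppose such a $\bG\neq0$ exists. For small $t>0$, the matrix
$\W=\W_0(\Id-t\bG)$ is stochastic and $\H=(\Id+t\bG)\H_0$ is nonnegative. They
solve \eqref{nmf}, with value zero, for the noise $\F=\T(\W\H-\X_0)$, which is
of order $t^2$. The rows of $\H_0$ are affinely independent, so $\bG\H_0\ne0$,
and $\rho(\H)=t\|\bG\H_0\|$ for small $t$. Thus (i) fails.

\paragraph{(ii) implies (i).}
If (i) fails, there are noises $\F_m\to0$ and solutions $(\W_m,\H_m)$ with
$\rho(\H_m)>m\|\F_m\|$. We drop the index and pass to subsequences freely. By
Corollary~\ref{cor}, $\W\H\to\X_0$.

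Put $\Z=\diag(\one+\H\one)$. The nonnegative matrix $\W\Z$ has row sums
$\one+\W\H\one$, so it is bounded. So are $\Z^{-1}\H$ and $\Z^{-1}$, and we may
assume that all three converge. By uniqueness, after relabeling,
$\W\Z\to\W_0\Z_0$ and $\Z^{-1}\H\to\Z_0^{-1}\H_0$ for a positive diagonal matrix
$\Z_0$. Pass to the limit in $(\W\Z)\Z^{-1}\one=\W_0\one$ and multiply by $\bL$.
This gives $\Z^{-1}\to\Z_0^{-1}$, so $\W\to\W_0$ and $\H\to\H_0$.

Now write $\beta(\H)=\Id+\bG$, so that $\bG\one=0$ and $\bG\to0$. By \eqref{res}
and \eqref{basis},
\[
\H=\H_0+\bG\H_0+O(\|\F\|),\qquad \W+\W\bG=\W_0+O(\|\F\|).
\]
The first relation and $\rho(\H)>m\|\F\|$ show that $\bG\ne0$ for large $m$ and
that $\|\F\|/\|\bG\|\to0$. Since $\H,\W\ge0$, we also get
$\bG\H_0\ge-C\|\F\|$ at the zeros of $\H_0$, and $\W\bG\le C\|\F\|$ at the zeros
of $\W_0$. Any limit point of $\bG/\|\bG\|$ then contradicts (ii).\qed

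\section{Lemmas}\label{app:lemmas}

Both lemmas assume \eqref{A2} and use only the maps $\bL$ and $\beta$.

\begin{lemma}[Exchange of simplices]\label{lem:exchange}
Let $\W$ be stochastic, let $\H\in\R^{K\times p}$, and suppose that
$\|\T(\W\H-\X_0)\|\le\varepsilon$ with $\varepsilon$ small. Then $\bB=\beta(\H)$
is invertible, and
\begin{equation}\label{basis}
\W\bB=\W_0+O(\varepsilon),\qquad \bB^{-1}\H=\H_0+O(\varepsilon),\qquad
\W\H=\X_0+O(\varepsilon).
\end{equation}
Moreover, there are $\H',\H_0'\in\R^{K\times p}$ such that
\begin{align*}
\conv(\X_0)&\subseteq\conv(\H'), &
\H'&=\H+O\big(\varepsilon(1+\rho(\H))\big),\\
\conv(\W\H)&\subseteq\conv(\H_0'), & \H_0'&=\H_0+O(\varepsilon).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{beta}, $\W\bB=\beta(\W\H)=\W_0+O(\varepsilon)$. Multiplying by $\bL$
gives
\begin{equation}\label{key}
(\bL\W)\,\bB=\Id+O(\varepsilon).
\end{equation}
So $\bB$ is invertible and $\bB^{-1}=(\Id+O(\varepsilon))\bL\W$. This is $O(1)$
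because $\W$ is stochastic. By \eqref{L},
$\bB^{-1}\H=(\Id+O(\varepsilon))\bL\W\H=\H_0+O(\varepsilon)$. The last relation
in \eqref{basis} is the product of the first two.

Since $\bB\one=\one$, the two matrices
\[
\W_0\bB^{-1}=\W+O(\varepsilon)\qquad\text{and}\qquad
\W\bB=\W_0+O(\varepsilon)
\]
have unit row sums, and their entries are at least $-t$ with $t=C\varepsilon$.
Put
\[
\bS=\frac{\Id+t\one\one^\top}{1+Kt}=\Id+O(\varepsilon).
\]
If $\bU$ is either of the two matrices, then
$\bU\bS=(\bU+t\one\one^\top)/(1+Kt)$ is stochastic. The identities
\[
\X_0=(\W_0\bB^{-1}\bS)(\bS^{-1}\bB\H_0),\qquad
\W\H=(\W\bB\bS)(\bS^{-1}\bB^{-1}\H)
\]
therefore give the two inclusions, with $\H'=\bS^{-1}\bB\H_0$ and
$\H_0'=\bS^{-1}\bB^{-1}\H$. By \eqref{basis}, $\H_0'=\H_0+O(\varepsilon)$ and
$\bB\H_0=\H+O(\varepsilon\|\bB\|)$. Both $\|\H\|$ and $\|\bB\|$ are
$O(1+\rho(\H))$, which gives the bound on $\H'$.
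\end{proof}

\begin{lemma}[Close simplices have close vertices]\label{lem:vertex}
For every $\H\in\R^{K\times p}$, one has $\rho(\H)\le C\,d(\H)$.
\end{lemma}

\begin{proof}
Write $d=d(\H)$, and choose stochastic $\bP,\bQ$ with $\|\H_0-\bP\H\|\le d$ and
$\|\H-\bQ\H_0\|\le d$. It suffices to show that $\bQ$ is within $O(d)$ of a
permutation matrix. As $\bQ=O(1)$, we may assume that $d$ is small.

Applying $\beta$ to $\bP\bQ\H_0=\H_0+O(d)$ gives $\bP\bQ=\Id+O(d)$. The entry
$(\bP\bQ)_{\ell\ell}$ is a weighted average of the $\ell$th column of $\bQ$. So
every column of $\bQ$ has an entry at least $1-Cd>1/2$. Since $\bQ$ is
stochastic, these $K$ entries lie in distinct rows, and all other entries are
$O(d)$.
\end{proof}

\end{document}
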